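# Learnability of Cumulative Influence in the Voter Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Voter model a node can adopt an opinion and later abandon it. We study the problem of learning the probability that a node *ever* adopts the opinion, from cascades that record only the seeds and the nodes reached. On networks with $n$ nodes whose average weighted degree is at most $\rho$ times the minimum, $\widetilde O(\rho\sqrt n/\epsilon^2)$ cascades suffice for error $\epsilon$, whatever the number of edges, the seed distribution and the time horizon. For long horizons this is tight up to a logarithmic factor. We also give an algorithm that learns on every network in time $n^{O(\log(1/\epsilon))}$, and show that the order of this exponent is optimal if sparse noisy parity is hard. Under the same assumption there is no fully polynomial learner even when $\rho\le2$.

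## 1 Introduction

Many campaigns aim to make people try something once. A customer who installs a product, or a voter who signs a petition, has been reached even if they later change their mind. The quantity to predict is then the probability that a person is influenced at some point of the cascade.

Narasimhan, Parkes and Singer [1] define influence functions in this way, and prove PAC learnability for the Linear Threshold (LT) and Independent Cascade (IC) models. Opinions in those models never revert, so being reached is the same as holding the opinion at the end. In their third model, the Voter model, the two notions differ, and their theorem concerns the opinion held after exactly $K$ steps. That probability is linear in the seed set [2], so it is learned efficiently by regression. The probability of ever holding the opinion, which we call *cumulative influence*, is not linear. This leaves a question:

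*How many cascades, and how much time, does it take to learn whom a Voter cascade will ever reach?*

**Main results.** We answer both parts for partially observed cascades, which carry no time stamps.

- **Sample complexity:** A proper learner needs only $\widetilde O(\rho\sqrt n/\epsilon^2)$ cascades. On unweighted graphs that are regular or have bounded average degree, this is $\widetilde O(\sqrt n/\epsilon^2)$, far below the number of parameters. The reason is that an average node only ever holds the initial opinions of $O(\rho\sqrt n)$ nodes. Our lower bound matches in $n$, $\rho$ and $\epsilon$ simultaneously.

- **Algorithm:** Every cumulative influence function is learnable in time $n^{O(\log(1/\epsilon))}$, under any seed distribution and without knowing the graph. The proof combines negative dependence with a weighted polynomial approximation.

- **Hardness:** Time $n^{\Omega(\log(1/\epsilon))}$ is necessary under the sparse noisy parity assumption. We build networks in which the law of the entire observed cascade depends on the seeds only through a hidden parity.

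**Related work.** The closest work is [1]. Du et al. [3] and He et al. [4] learn influence in models with irreversible adoption by writing it as a coverage function, and we use the same kind of representation. That representation alone is not known to give a fast algorithm. Feldman and Kothari [5] show that distribution-free learning of coverage functions is as hard as learning disjoint DNF, and their $n^{O(\log(1/\epsilon))}$ algorithm requires a product or symmetric distribution. Work on inference for the Voter model [6, 7] recovers the network from observed trajectories. The probability that a voter never changes opinion has been studied on lattices under the name persistence [8]. We know of no earlier study of its learnability.

Several of our tools are borrowed. Duality with coalescing walks is due to Holley and Liggett [9], and the degree-weighted martingale appears in [10]. Benjamini et al. [11] control the nodes an opinion visits by comparing its number of holders with a random walk. Lemma 2 adapts that idea to weighted synchronous updates. Lemma 5 is a version of known correlation inequalities for coalescing walks [12, 13]. Our polynomial is in the tradition of approximate inclusion–exclusion [15], and we fit it with GLMtron [16], which was combined with polynomial features in [17]. The hardness proofs draw on the encoding of noisy parity in automata [18] and on the parity gadgets of [19].

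## 2 Preliminaries

**The Voter model.** Let $G$ be a known undirected graph with self-loops on a set $V$ of $n\ge2$ nodes. Its edges carry unknown weights $w_{uv}=w_{vu}\ge0$, which may be zero. The degrees $d_u=\sum_v w_{uv}$ are positive. At each step, every node $u$ independently picks a node $v$ with probability $W_{uv}=w_{uv}/d_u$ and copies its previous opinion. We write $\xi_t$ for the set of nodes holding opinion 1 at time $t$, and also for its indicator vector. The *imbalance* of the network is
$$\rho(\mathbf w)=\frac{\frac1n\sum_u d_u}{\min_u d_u}.$$

**Definition 1 (Cumulative influence function).** *Fix a horizon $K\in\mathbb N\cup\{\infty\}$. For a seed set $\xi_0=X$, let $Y=\bigcup_{t\le K}\xi_t$. The cumulative influence on $u$ is $F_u^{\mathbf w}(X)=\mathbf P(u\in Y)$.*

This is Definition 1 of [1] for the Voter model, with seeds counted as influenced.

**Observations and loss.** The learner receives $m$ independent pairs $(X,Y)$, with $X$ drawn from an unknown distribution. It outputs $H:2^V\to[0,1]^n$, whose error is $\mathrm{err}[H]=\frac1n\sum_u\mathbf E(\mathbf 1(u\in Y)-H_u(X))^2$. If $F$ is the true function, the *excess error* is
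$$\mathrm{err}[H]-\mathrm{err}[F]=\frac1n\sum_u\mathbf E\,(H_u(X)-F_u(X))^2 .$$
PAC learning means making this at most $\epsilon$ with probability at least $1-\delta$. The learner is *proper* if $H=F^{\mathbf w}$ for some weights on $G$. Bounds on running time also apply to evaluating $H$.

**Lineages.** The *lineage* of $(u,t)$ follows the copying choices backwards from node $u$ at time $t$ to a node at time 0. Let $R_u$ be the set of endpoints of the lineages of $(u,t)$ for $t\le K$. Its law does not depend on $X$, and
$$F_u(X)=\mathbf P(R_u\cap X\ne\emptyset).\tag{1}$$

## 3 Sample complexity

**Theorem 1 (Proper PAC learnability).** *For every graph, horizon and seed distribution, cumulative influence is properly PAC learnable from*
$$O\!\left(\frac{\min\{K+1,\rho\sqrt n\}\log n+\log(1/\delta)}{\epsilon^2}\right)$$
*cascades, where $\rho$ is the imbalance of the true network. The learner need not know $\rho$.*

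The proofs for this section are in Appendix A. By (1), $F_u$ is an average of disjunctions, and short disjunctions generalize well. We therefore bound $s(\mathbf w)=\frac1n\sum_u\mathbf E|R_u|$, which is also the expected reach of a uniformly random single seed.

**Lemma 2 (Reach of a seed set).** *For every $X$ and every horizon, $\mathbf E|Y|\le12\sqrt n\,\sum_{v\in X}d_v/\min_u d_u$. In particular $s(\mathbf w)\le12\rho\sqrt n$.*

Each cascade supplies $n$ correlated labels, and a learner might hope to exploit their joint pattern. In the worst case this saves at most a logarithmic factor.

**Theorem 3 (Sample complexity lower bound).** *There is $c>0$ such that the following holds whenever $\rho\ge2$ and $\rho/\sqrt n\le\epsilon\le c$. Let $G$ be complete, and let $K$ be infinite or sufficiently large. Any learner, proper or not, that achieves excess error $\epsilon$ with probability $2/3$ for all seed distributions and all weights of imbalance at most $\rho$ needs at least $c\rho\sqrt n/\epsilon^2$ cascades.*

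Taking $\epsilon$ constant and $\rho$ of order $\sqrt n$ shows that unrestricted weights require $\Omega(n)$ cascades.

The difficulty in the proof is that edges are undirected. A node that can influence others is also influenced by them, which tends to reveal where it is attached. We attach slow source nodes at one of two points of a fast audience. The audience has reached consensus whenever a source copies from it, so the source's opinions do not reveal the point of attachment. Six further sources add enough noise to limit what the audience itself reveals.

## 4 Running time

The learner of Theorem 1 searches over all networks. The next one is a stochastic gradient method.

**Theorem 4 (Learnability in quasi-polynomial time).** *For all weights, horizons and seed distributions, cumulative influence is improperly PAC learnable with time and sample size $n^{O(\log(2/\epsilon))}\,\mathrm{polylog}(2/\delta)$. The algorithm needs neither $G$ nor $K$.*

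The proofs for this section are in Appendix B. Lineages can merge but never branch, which makes the elements of $R_u$ negatively dependent.

**Lemma 5 (Negative dependence).** *Let $Z=|R_u\cap X|$ and $\lambda=\mathbf EZ$. Then $1-F_u(X)\le e^{-\lambda}$, and $\mathbf E\binom Zj\le\lambda^j/j!$ for all $j$.*

Thus truncated inclusion–exclusion is accurate when $\lambda$ is small, and $F_u$ is nearly 1 when $\lambda$ is large. The learner does not know which case a given seed set falls in. We handle both with one polynomial, whose error is large only where $1-F_u$ is correspondingly small.

**Lemma 6 (Weighted approximation).** *For every odd $k$ there is a multilinear polynomial $Q_u$ in the seed indicators, with degree at most $3k$ and coefficients of magnitude at most $2^{6k}$, such that for every $X$,*
$$Q_u(X)\ge F_u(X),\qquad (1-F_u(X))\,(Q_u(X)-F_u(X))\le(9/16)^k .$$

### 4.1 Limits on efficient computation

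**Partial observation.** For $S\subseteq[N]$ let $\chi_S(x)=\bigoplus_{j\in S}x_j$. In the $k$-sparse noisy parity problem we receive examples $(x,y)$ with $x$ uniform in $\{0,1\}^N$. We must decide whether $y$ is an independent fair bit, or is $\chi_S(x)$ flipped with probability $1/4$ for a fixed unknown $S$ of size $k$. Known algorithms take time $N^{\Omega(k)}$; see [20].

**Assumption 1.** *There is $c_0>0$ such that, for every sufficiently large constant $k$, no randomized algorithm solves $k$-sparse noisy parity in time $O(N^{c_0k})$.*

In the next two results $G$ is complete, $\delta=0.1$, and the learner may be improper. The horizon is either $K=n$, the default in [1], or $K=\infty$.

**Theorem 7 (Optimality of the exponent).** *Under Assumption 1 there is $c>0$ such that, for every sufficiently small constant $\epsilon$, cumulative influence cannot be PAC learned in time $O(n^{c\log(1/\epsilon)})$.*

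The construction streams $k$ secret input bits past a single node, together with two streams of random bits. The probability that this node is never influenced becomes a product of $4\times4$ matrices. A symmetry makes the product depend only on the parity of the inputs, and the two possible values differ by $2^{-O(k)}$.

This construction uses weights of very different magnitudes. A second one shows that superpolynomial hardness persists in balanced networks.

**Proposition 8 (Hardness for balanced networks).** *Under Assumption 1, no learner runs in time $\mathrm{poly}(n,1/\epsilon)$, even on networks of imbalance at most 2.*

**Full observation.** Suppose that $K$ is finite and the whole trajectory is observed. Take one uniformly random step from each cascade, and fit each row of $W$ by least squares over the simplex, to excess error $\gamma$. Coupling the fitted and true chains step by step, they disagree with probability at most $nK\sqrt\gamma$ on average over $X$. Simulating the fitted chain therefore learns $F$ in time $\mathrm{poly}(n,K,1/\epsilon)$. For $K=n$, the hardness above is thus caused by the missing history.

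## 5 Conclusion

Cumulative influence in balanced Voter networks can be learned from about $\sqrt n$ cascades, and in general no fewer. Over all networks, under Assumption 1, its time complexity is $n^{\Theta(\log(1/\epsilon))}$. Our two upper bounds come from different learners, and we do not know whether one learner can attain both. The exact sample complexity at intermediate horizons also remains open.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 2

We may take $K=\infty$ and scale the weights so that $\min_ud_u=1$. The matrix $W$ is self-adjoint for $\langle f,g\rangle=\sum_ud_uf_ug_u$. Put
$$p=W\xi_t,\qquad M_t=\langle\mathbf 1,\xi_t\rangle,\qquad D_t=\langle\mathbf 1-p,p\rangle .$$
Given the history $\mathcal F_t$, the bits $\xi_{t+1}(u)$ are independent with means $p_u$. Since $\langle\mathbf 1,p\rangle=M_t$, the process $M_t$ is a martingale. Self-adjointness also gives
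$$\mathbf E\big[\,|\xi_{t+2}\setminus\xi_t|\ \big|\ \mathcal F_t\big]\le\langle\mathbf 1-\xi_t,W^2\xi_t\rangle=D_t.\tag{2}$$

Let $a=n^{-1/2}$. For all real $x$ we have $e^{-x}\ge1-x+\frac13\min\{x^2,|x|\}$. Apply this to $x=ad_u(\xi_{t+1}(u)-p_u)$. As $a\le1\le d_u$, the minimum is at least $a^2d_u(\xi_{t+1}(u)-p_u)^2$. By independence,
$$\mathbf E[e^{-aM_{t+1}}\mid\mathcal F_t]\ge e^{-aM_t}\prod_u\Big(1+\tfrac{a^2}3d_up_u(1-p_u)\Big)\ge e^{-aM_t}\Big(1+\tfrac{a^2}3D_t\Big).$$
Telescoping gives $\frac{a^2}3\,\mathbf E\sum_te^{-aM_t}D_t\le1-e^{-aM_0}\le aM_0$.

Let $\tau$ be the first time that $M_t\ge\sqrt n$. The last bound gives $\mathbf E\sum_{t<\tau}D_t\le3e\sqrt n\,M_0$. The maximal inequality gives $\mathbf P(\tau<\infty)\le M_0/\sqrt n$. Finally,
$$|Y|\le n\mathbf 1(\tau<\infty)+|\xi_0|+|\xi_1|+\sum_{t<\tau}|\xi_{t+2}\setminus\xi_t| .$$
By (2), $\mathbf E|Y|\le(\sqrt n+2+3e\sqrt n)M_0\le12\sqrt n\,M_0$. Averaging over singleton seeds and using (1) bounds $s(\mathbf w)$. ∎

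### A.2 Proof of Theorem 1

For $u\in V$ and $R,R'\subseteq V$, define
$$f_{u,R,R'}(X,Y)=\big(\mathbf 1(u\in Y)-\mathbf 1(R\cap X\neq\emptyset)\big)\big(\mathbf 1(u\in Y)-\mathbf 1(R'\cap X\neq\emptyset)\big)\in\{0,1\}.$$
Since $\sum_Rn^{-|R|}\le e$, we may allot failure probability $\delta n^{-|R|-|R'|}/(e^2n)$ to each triple. By Hoeffding's inequality, with probability at least $1-\delta$, the empirical and true means of every $f_{u,R,R'}$ differ by at most
$$\sqrt{\frac{(|R|+|R'|)\ln n+\ln(2e^2n/\delta)}{2m}} .$$

Take $u$ uniform, and let $R,R'$ be independent copies of $R_u$ under weights $\mathbf w$. By (1), the average of $f_{u,R,R'}$ is exactly the squared loss of $F^{\mathbf w}$. By Jensen's inequality, simultaneously for all $\mathbf w$, the empirical and true errors of $F^{\mathbf w}$ differ by at most
$$\mathrm{pen}(\mathbf w)=\sqrt{\frac{2s(\mathbf w)\ln n+\ln(2e^2n/\delta)}{2m}} .$$
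The learner minimizes empirical error plus $\mathrm{pen}$ to within $\epsilon/2$. Its excess error is at most $2\,\mathrm{pen}(\mathbf w^*)+\epsilon/2$, where $\mathbf w^*$ denotes the true weights. Now apply Lemma 2 and the bound $|R_u|\le K+1$. ∎

### A.3 Proof of Theorem 3

Let $C$ be a large absolute constant, fixed below. Then choose $c$ small, which also forces $n$ to be large. Set
$$h=\lfloor\sqrt{n/3}\rfloor,\quad N=h^2,\quad g=\lceil C\epsilon h/\rho\rceil,\quad \nu=g\rho/h,\quad B=\lfloor N/g\rfloor,\quad q=\frac1{\nu B}.$$
The hypotheses give $C\epsilon\le\nu\le2C\epsilon\le1$, $B\ge\rho h/(2\nu)$ and $q\le1/2$.

**The networks.** For $\sigma\in\{0,1\}^B$, the network has the following parts.

- The *audience* consists of a clique on $N$ nodes and one further node $a_0$. All clique weights, including loops, are $1/N$. The node $a_0$ has a loop of weight $N$, and is joined to one clique node $a_1$ by an edge of small weight $\zeta>0$.
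- There are $B$ groups of $g$ *sources*, each source having a loop of weight $\rho$. Every source in group $i$ is joined to $a_{\sigma_i}$ by an edge of weight $\eta$.
- Six more sources, the *masks*, have loops of weight $h$. Three are joined to $a_0$ and three to $a_1$, again with weight $\eta$.
- All remaining nodes have only a loop of weight 1.

The minimum degree is 1. For small $\zeta$ and $\eta$ the total degree is at most $n+\rho N+6h+1\le\rho n$. The seed set contains the masks, and contains the whole of group $i$ when $x_i=1$, where the $x_i$ are independent Bernoulli($q$) variables.

**Reach within the audience.** Consider the audience alone, and fix a clique node $u\ne a_1$. Let $\alpha_b$ be the probability that the seed $\{a_b\}$ ever reaches $u$, divided by $d_{a_b}$. We claim that, for small $\zeta$,
$$\alpha_0\le1/h^2,\qquad 1/(4h)\le\alpha_1\le13/h.\tag{3}$$
The first bound holds because $d_{a_0}\ge N$. The last follows from Lemma 2 and the symmetry of the $N-1$ choices of $u$.

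For the middle bound, first take $\zeta=0$. Then $Z_t=|\xi_t|$ is a martingale with $Z_0=1$ and $\mathrm{Var}(Z_{t+1}\mid Z_t)\le Z_t$, so $\mathbf EZ_t^2\le1+t$. Let $J=\sum_{t=1}^h\xi_t(u)$, which has mean $1/h$. For $1\le s<t\le h$, symmetry gives $\mathbf E\,\xi_s(u)\xi_t(u)=\mathbf EZ_s^2/N^2\le h/N^2$. Hence $\mathbf EJ^2\le2/h$, and $\mathbf P(J>0)\ge(\mathbf EJ)^2/\mathbf EJ^2\ge1/(2h)$. This probability is continuous in $\zeta$, which proves (3). Fix such a $\zeta>0$.

**The limit $\eta\to0$.** Take $K=\infty$. Consider the following continuous-time process, with degrees evaluated at $\eta=0$. Between events, the audience is in consensus.

- Each source $j$ copies the audience's opinion at rate $1/d_j$.
- Its neighbor $a_{b(j)}$ copies $j$ at rate $1/d_{a_{b(j)}}$. If they disagreed, the audience then instantly runs its own Voter dynamics to consensus. We call this run an *excursion*.

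The law of $Y$ converges to its law in this process. Indeed, steps that use an $\eta$-edge occur independently with probability $\Theta(\eta)$. With probability tending to one, such a step contains exactly one copy along an $\eta$-edge, and the audience reaches consensus before the next such step. In the limit, the copy is chosen in proportion to the rates above. Almost surely, the limit process brings the audience and all sources into agreement after finitely many events, so only finitely many steps need to be coupled.

We analyze the limit process. Let $D$ be the total degree of the audience. By the martingale in A.1, an excursion from $a_b$ converts the audience with probability $d_{a_b}/D$. So each disagreeing source converts the audience at rate $1/D$, wherever it is attached. Consequently, *the joint evolution of the consensus and the source opinions has a law independent of $\sigma$*.

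**Each cascade carries little information.** Write $\mathrm{Hel}^2(P,P')=\|\sqrt P-\sqrt{P'}\|_2^2$. This quantity is subadditive over products and does not increase when both laws pass through the same channel. Its square root bounds total variation distance.

Let $\sigma,\sigma'$ differ only in coordinate $i$, and condition on $X$. Let $\mathcal E$ be the event that the audience is ever converted to 1. On $\mathcal E$, the set $Y$ consists of the audience and the sources that ever hold 1. Thus neither $\mathbf P(\mathcal E)$ nor the law of $Y$ given $\mathcal E$ depends on $\sigma$.

Given $\mathcal E^c$, the seeded sources hold opinion 1 for independent exponential lifetimes with rates $1/d_j+1/D$. Let $\Lambda_b$ be the total lifetime of those attached to $a_b$. Given the lifetimes, the number of failed excursions from $a_b$ is Poisson with mean $\Lambda_b(1/d_{a_b}-1/D)$, and these excursions are independent. So $Y$ is generated from $(X,\Lambda_0,\Lambda_1)$ by a channel that does not depend on $\sigma$. If $x_i=0$, the two laws coincide.

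If $x_i=1$, condition also on the lifetimes of all sources other than the masks. Let $T$ be the total lifetime of group $i$, so that $\mathbf ET^2\le2(g\rho)^2$. Now $\Lambda_0$ and $\Lambda_1$ are independent, and the density of each is a translate of
$$f(t)=\tfrac12\beta^3t^2e^{-\beta t}\mathbf 1(t\ge0),\qquad\beta=1/h+1/D\le2/h.$$
Changing $\sigma_i$ shifts each by $\pm T$. The function $\sqrt f$ is absolutely continuous with $\|(\sqrt f)'\|_2^2=\beta^2/4$. Each shift therefore contributes at most $T^2/h^2$ to $\mathrm{Hel}^2$. Averaging, the two laws of $(X,Y)$ satisfy
$$\mathrm{Hel}^2\le4q\nu^2=4\nu/B.$$

Suppose $m\le B/(400\nu)$. Then the two laws of the sample are within $1/10$ in total variation. For uniform $\sigma$, any estimator errs on each coordinate with probability at least $0.45$. It therefore errs on at least $B/10$ coordinates with probability at least $0.35/0.9>0.38$.

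**Accurate prediction would reveal $\sigma$.** Until $u$ is reached, a source $j$ holding 1 starts excursions that reach $u$ at rate $\alpha_{b(j)}$, and loses its opinion at rate $1/d_j$. Thus
$$1-F_u(X)=\prod_{j\in X}(1+d_j\alpha_{b(j)})^{-1}=\kappa\prod_i\phi_{\sigma_i}^{x_i},\qquad\phi_b=(1+\rho\alpha_b)^{-g},$$
where $\kappa\in[14^{-6},1]$ is the contribution of the masks. By (3), $1-\phi_0\le\nu/h$ and $\nu/5\le1-\phi_1\le13\nu$.

The functions $e_i=(x_i-q)/\sqrt{q(1-q)}$ are orthonormal, and
$$\mathbf E[F_ue_i]=\sqrt{q(1-q)}\,(1-\phi_{\sigma_i})\,\kappa\prod_{l\ne i}\big(1-q(1-\phi_{\sigma_l})\big).$$
The last product lies in $[e^{-26},1]$ because $q\nu B=1$. So there is an absolute constant $c_1>0$ such that, for large $n$, this coefficient is at least $3c_1\nu\sqrt q$ when $\sigma_i=1$ and at most $c_1\nu\sqrt q$ when $\sigma_i=0$.

Given a hypothesis, let $\bar H$ be its average over the $N-1\ge n/4$ clique nodes other than $a_1$. These nodes share the same $F_u$. Estimate $\sigma_i$ by comparing $\mathbf E[\bar He_i]$ with $2c_1\nu\sqrt q$. If at least $B/10$ estimates are wrong, the inequalities of Jensen and Bessel give excess error at least
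$$\tfrac14\cdot\tfrac B{10}\cdot c_1^2\nu^2q=c_1^2\nu/40\ge2\epsilon,$$
on choosing $C=80/c_1^2$.

Hence, for some $\sigma$, the excess error is at least $2\epsilon$ with probability above $0.38$. There are finitely many $\sigma$ and finitely many samples of the allowed sizes. So for small $\eta>0$, and for $K$ infinite or large, every learner has excess error above $\epsilon$ with probability above $1/3$ on some $\sigma$. Finally, $B/(400\nu)\ge\rho h/(800\nu^2)=\Omega(\rho\sqrt n/\epsilon^2)$. ∎

## B Proofs for Section 4

### B.1 Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* We use Reimer's inequality [14]: on a finite product probability space, the probability that events $\mathcal A$ and $\mathcal B$ are certified by disjoint sets of coordinates is at most $\mathbf P(\mathcal A)\mathbf P(\mathcal B)$. For finite $K$, take the coordinates to be the copying choices. The case $K=\infty$ follows by taking limits.

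Lineages that meet have the same endpoint, so lineages with different endpoints use disjoint coordinates. Write $p_v=\mathbf P(v\in R_u)$. Induction on $|A|$ gives $\mathbf P(A\subseteq R_u)\le\prod_{v\in A}p_v$. Summing over the $j$-subsets of $X$ proves the second claim.

Likewise, for disjoint $A$ and $A'$, the events that $R_u$ meets $A$ and that $R_u$ meets $A'$ are negatively correlated. Their complements are then negatively correlated too. By induction, $\mathbf P(R_u\cap X=\emptyset)\le\prod_{v\in X}(1-p_v)\le e^{-\lambda}$. ∎

*Proof of Lemma 6.* Let $\gamma=(9/16)^k$ and
$$P(t)=1+\frac{(t-1)(t-2)\cdots(t-k)}{k!}\Big(1-\frac t{4k}\Big)^{2k}.$$
Since $k$ is odd, $P(0)=0$. Also $P(t)=1$ for $t=1,\dots,k$. For integers $k<t\le4k$ we have $0\le P(t)-1\le\gamma\binom tk$. For integers $t>4k$,
$$0\le P(t)-1\le\binom tk\frac{(t-k)\cdots(t-3k+1)}{(4k)^{2k}}=\binom t{3k}\frac{(3k)!}{k!\,(4k)^{2k}}\le\gamma\binom t{3k}.$$
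Put $Q_u(X)=\mathbf EP(|R_u\cap X|)$. By Lemma 5,
$$0\le Q_u(X)-F_u(X)\le\gamma\Big(\frac{\lambda^k}{k!}+\frac{\lambda^{3k}}{(3k)!}\Big)\le\gamma e^\lambda .$$
Multiplying by $1-F_u(X)\le e^{-\lambda}$ gives the weighted bound.

Now write $P(t)=\sum_{j\le3k}c_j\binom tj$, where $c_j=\sum_{t\le j}(-1)^{j-t}\binom jtP(t)$. Since $0\le P\le2^{3k}$ on $\{0,\dots,3k\}$, we have $|c_j|\le2^{6k}$. Therefore
$$Q_u(X)=\sum_{|A|\le3k}c_{|A|}\,\mathbf P(A\subseteq R_u)\,\mathbf 1(A\subseteq X)$$
has the stated degree and coefficients. ∎

### B.2 Proof of Theorem 4

Let $k$ be the least odd integer with $\gamma=(9/16)^k\le\epsilon/8$. Let $\psi(z)=\min\{1,\max\{0,z\}\}$. Fix $u$, and abbreviate $F=F_u(X)$ and $Q=Q_u(X)$. For every real $z$, Lemma 6 gives
$$(\psi(z)-F)(z-Q)=(\psi(z)-F)(z-F)-(\psi(z)-F)(Q-F)\ge(\psi(z)-F)^2-\gamma.\tag{4}$$

Let $\Phi(X)=(\mathbf 1(A\subseteq X))_{|A|\le3k}$, a vector of dimension $M\le(n+1)^{3k}$. Then $Q=\theta^*\cdot\Phi(X)$ with $\|\theta^*\|^2\le2^{12k}M$. Starting from $\theta_1=0$, process the cascades in turn, setting
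$$H^i(X)=\psi(\theta_i\cdot\Phi(X)),\qquad\theta_{i+1}=\theta_i+\eta\big(\mathbf 1(u\in Y^i)-H^i(X^i)\big)\Phi(X^i).$$
Expanding the square and using (4),
$$\mathbf E\|\theta_{i+1}-\theta^*\|^2\le\mathbf E\|\theta_i-\theta^*\|^2-2\eta\big(\mathbf E(H^i-F)^2-\gamma\big)+\eta^2M .$$
Let $H_u=\frac1m\sum_{i\le m}H^i$. Summing over $i$ and using convexity,
$$\mathbf E(H_u-F)^2\le\gamma+\frac{2^{12k}M}{2\eta m}+\frac{\eta M}2\le2\gamma$$
for $\eta=\gamma/M$ and $m=\lceil2^{12k}M^2/\gamma^2\rceil$.

Do this for every $u$. By Markov's inequality, the excess error is at most $\epsilon/2$ with probability at least $1/2$. Repeat $O(\log(2/\delta))$ times, and select the best hypothesis on $O(\epsilon^{-2}\log(2/\delta))$ fresh cascades. ∎

### B.3 A reduction from noisy parity

**Lemma 9 (Reduction).** *Fix $k$. Suppose that for each $N$ we can compute, in polynomial time with exponent independent of $k$, a node set $V$ of size $n=O(N)$, seed sets $X(x)$ for $x\in\{0,1\}^N$, a nonempty set $U\subseteq V$, and explicit laws $\mathcal Q_0,\mathcal Q_1$ on subsets of $V$, such that:*

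1. *for each $k$-set $S$ there is a network in which, for all $x$, the law of $Y$ given $X(x)$ is within total variation $2^{-\Omega(N)}$ of $\mathcal Q_{\chi_S(x)}$;*
2. *$\mathcal Q_0\le3\mathcal Q_1$ and $\mathcal Q_1\le3\mathcal Q_0$;*
3. *$\mathcal Q_b(v\notin Y)=A_b$ for all $v\in U$, where $\Delta=|A_0-A_1|$ is bounded away from zero as $N$ grows.*

*Then a learner achieving excess error $\Delta^2|U|/(100n)$ on these networks in polynomial time $T$ solves $k$-sparse noisy parity in time $T\cdot N^{O(1)}$, with exponent independent of $k$.*

*Proof.* Turn each example $(x,y)$ into a cascade with seed set $X(x)$ and with $Y$ drawn from $(3\mathcal Q_y-\mathcal Q_{1-y})/2$. This is a probability law by condition 2. In the parity case, averaging over the noise gives exactly $\mathcal Q_{\chi_S(x)}$. So the sample is within $o(1)$ in total variation of a genuine one.

Run the learner with time limit $T$, and let $h(x)$ be the average of $1-H_v(X(x))$ over $v\in U$. In the parity case, with probability at least $0.9-o(1)$, we have $\mathbf E(h(x)-A_{\chi_S(x)})^2\le\Delta^2/100+o(1)$. Since $|\mathbf E(-1)^yA_{\chi_S(x)}|=\Delta/4$, it follows that $|\mathbf E(-1)^yh(x)|\ge\Delta/8$. With independent labels this correlation is zero. The two cases are distinguished with $O(\Delta^{-2})$ fresh examples. ∎

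**From copying rules to undirected weights.** Both constructions are first given as a stochastic matrix $P$ of copying probabilities. Its graph is acyclic, apart from nodes that copy only themselves. Let $\mathrm{ht}(v)$ be the length of the longest loop-free path from $v$. Whenever $P_{vv'}>0$, set
$$w_{vv'}=w_{v'v}=\eta^{\mathrm{ht}(v)}P_{vv'},\tag{5}$$
and let all other weights be zero. The edges leaving $v$ have total weight $\eta^{\mathrm{ht}(v)}$, and its other edges have total weight at most $n\eta^{\mathrm{ht}(v)+1}$. So the cascades under $P$ and under $\mathbf w$ can be coupled to agree for $t$ steps, except with probability $n^2t\eta$. If every component is then in consensus, they agree forever.

**Common nodes.** Both constructions have *literals* $\ell_j^0,\ell_j^1$ for $j\in[N]$, of which $X(x)$ contains $\ell_j^{x_j}$. They have an unseeded node $z$ that copies itself, and a seeded node $o$. We write $S=\{j_1,\dots,j_k\}$, with $k\ge2$.

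### B.4 Proof of Theorem 7

**The network.** The node $o$ copies itself, and literals with indices outside $S$ copy $o$.

There are four *tapes* $p^0,p^1,r^0,r^1$, each with nodes at positions $0,\dots,L$, where $L=4k+12$. Each tape node copies the node at the next position, and the last one copies $z$. The only exception is that $r^a_8$ copies $r^a_9$ or $z$ with probability $1/2$ each.

*Slot $i$* of $p$ is the pair $(p^0_{4i},p^1_{4i})$, and likewise for $r$. For $1\le i\le k$, slot $i+2$ of $p$ consists of the literals $(\ell^0_{j_i},\ell^1_{j_i})$. Tape nodes outside slots are unseeded. The slots are seeded as follows.

| slot | $0,1$ | $2$ | $3$ | $4,\dots,k+2$ | $k+3$ |
|---|---|---|---|---|---|
| $p$ | 00 | 00 | literals | literals | 11 |
| $r$ | 00 | 11 | 10 | 11 | 10 |

For each $(a,b)\in\{0,1\}^2$, with $j=2a+b$, call the nodes $r^a_j$, $r^b_{j+4}$ and $p^{a\oplus b}_j$ *taps*. An unseeded node $u$ copies one of the twelve taps uniformly at random. A set $U$ of $N$ unseeded nodes copy $u$. Note that $X(x)$ does not depend on $S$, and that $n\le4N$ for large $N$.

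**What is observed.** Every literal and every node of $p^0,p^1$ is influenced, either by $o$ or by the last slot. Positions $0,\dots,8$ of $r^0,r^1$ are influenced by slot 2, and the later positions evolve deterministically. Hence $Y$ is a fixed set, independent of $x$ and $S$, together with all or none of $\{u\}\cup U$. Both components are in consensus at time $L+3$.

**The probability that $u$ is never influenced.** Let $\delta_i\in\{0,1\}^2$ be the seed value of slot $i$ of $p$. Let $\beta_i$ be the value from slot $i$ of $r$ that arrives at the taps. For $i\le2$ this is the seed value. For $i\ge3$, each seeded bit survives independently with probability $1/2$. Both sequences equal 00 after slot $k+3$.

At time $4i-(2a+b)$, the three taps of $(a,b)$ hold $\beta_i^a$, $\beta_{i+1}^b$ and $\delta_i^{a\oplus b}$. All other taps hold 0. Therefore
$$\mathbf P(u\notin Y)=\mathbf E\prod_{i=1}^{k+3}g(\beta_i,\beta_{i+1},\delta_i),\qquad g(\alpha,\beta,\delta)=\prod_{a,b}\Big(1-\frac{\alpha^a+\beta^b+\delta^{a\oplus b}}{12}\Big).$$

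Define $4\times4$ matrices by $T_\delta(\alpha,\beta)=g(\alpha,\beta,\delta)$, and put $T=T_{10}$. Let $\Sigma$ be the permutation matrix that exchanges the states 10 and 01. The function $g$ is unchanged when the two bits are exchanged in any two of its three arguments. Hence $T$ commutes with $\Sigma$, and $T_{01}=\Sigma T$. Since $\beta_4,\dots,\beta_{k+2}$ are uniform, $\mathbf P(u\notin Y)=A_{\chi_S(x)}$, where
$$A_b=4^{1-k}f^\top\Sigma^bT^kf',$$
$$f(\alpha)=\mathbf P(\beta_3=\alpha)\,g(00,11,00)\,g(11,\alpha,00),\qquad f'(\alpha)=\mathbf P(\beta_{k+3}=\alpha)\,g(\alpha,00,11).$$

Let $v=e_{10}-e_{01}$. Then $I-\Sigma=vv^\top$, and $v$ spans the $(-1)$-eigenspace of $\Sigma$. So $v^\top T=\mu v^\top$, where
$$\mu=g(10,10,10)-g(01,10,10)=\frac{9\cdot11^3-12\cdot10^3}{12^4}=-\frac{21}{12^4}.$$
Both $f$ and $f'$ vanish at 01 and are positive absolute constants at 10. Thus
$$\Delta=|A_0-A_1|=4^{1-k}|\mu|^kf(10)f'(10)\ge2^{-O(k)}.$$

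**Applying the reduction.** All entries of $T$ lie in $[(3/4)^2(5/6)^2,1]\subset[1/3,1]$, so $A_0/A_1\in[1/3,3]$. The factor $g(11,\beta_3,00)$ shows that $A_b\le(5/6)^4<1/2$. The two-point laws $\mathcal Q_0,\mathcal Q_1$ of $Y$ therefore satisfy condition 2 of Lemma 9. Condition 1 follows from (5) with $\eta=2^{-n}$.

So, for an absolute constant $C$, learning to excess error $2^{-Ck}$ solves $k$-sparse noisy parity. Given a small constant $\epsilon$, take $k=\lfloor C^{-1}\log_2(1/\epsilon)\rfloor$. Assumption 1 then excludes running time $n^{c_0k-O(1)}$. ∎

### B.5 Proof of Proposition 8

To keep the imbalance bounded we use (5) with a constant $\eta$. The coupling error is then no longer negligible, so the dependence on parity has to come from an exact symmetry.

**The gadget.** A seeded node $z'$ copies $z$, and the $2k$ literals indexed by $S$ copy $z'$. Let $\theta=4^{-k}$. For each $s\in\{0,1\}^k$ of even weight there is a seeded node $m_s$. It copies $z$ and $z'$ with probability $(1-\theta)/2$ each, and copies each $\ell_{j_i}^{s_i}$ with probability $\theta/k$.

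For $1\le i\le k$ there is an unseeded tape of $3i$ nodes, whose last node copies a uniformly random $m_s$. An unseeded node $u$ copies the first node of a uniformly random tape.

**The gap under the copying rule.** Let $\bar m_t$ be the average opinion of the nodes $m_s$ at time $t$. These averages are independent and vanish for $t\ge3$, and only $\bar m_1$ depends on $x$. Tape $i$ presents samples from times $0,1,2$ at times $3i,3i+1,3i+2$. These time intervals are disjoint, so
$$\mathbf P(u\notin Y)=\prod_{t=0}^2\mathbf E(1-\bar m_t/k)^k,$$
and all three factors are positive.

At time 1 the opinions of the $m_s$ are independent, with means $p_s=(1+\theta)/2-\theta|s\oplus x_S|/k$. The quantity $(1-\bar m_1/k)^k$ is a polynomial of degree exactly $k$ in their sum. Its expectation is therefore a linear combination of the elementary symmetric polynomials $e_0(p),\dots,e_k(p)$, with a nonzero coefficient on $e_k$.

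The power sum $\sum_sp_s^j$ depends only on $\chi_S(x)$, and its two values differ by
$$\sum_{t=0}^k(-1)^t\binom kt\Big(\frac{1+\theta}2-\frac{\theta t}k\Big)^j .$$
This is zero for $j<k$ and nonzero for $j=k$. By Newton's identities, $e_0,\dots,e_{k-1}$ agree for the two parities and $e_k$ does not. Hence $\mathbf P(u\notin Y)$ takes two distinct values.

**The undirected network.** The gadget has size depending only on $k$, and reaches consensus within $O(k)$ steps. Apply (5) to the gadget alone, with $\eta=\eta(k)$ small enough to preserve half of the gap. Rescale so that its minimum degree is 1. Join each remaining literal to $o$ with weight 1, and add $2N$ unseeded nodes having only a unit loop. The total degree is $6N+O_k(1)$ on $4N+O_k(1)$ nodes, so $\rho\le2$ for large $N$.

Every literal has only seeded neighbors, so it is surely influenced at time 1. For each even-weight $s'$, the map
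$$m_s\mapsto m_{s\oplus s'},\qquad\ell_{j_i}^a\mapsto\ell_{j_i}^{a\oplus s'_i}$$
preserves the weights and moves only nodes that surely belong to $Y$. These maps act transitively on the values of $x_S$ of each parity. Thus $Y$ has exactly a law $\mathcal Q_{\chi_S(x)}$, where $\mathcal Q_0,\mathcal Q_1$ do not depend on $S$. Both laws can be computed from a Markov chain whose size depends only on $k$.

It remains to check condition 2. Given the state of the gadget at time 1, the law of $Y$ does not depend on $x$. The opinions in that state are independent. Only those of the $m_s$ have laws depending on $x$, since $z'$ gives equal weight to the two literals of each pair. All likelihood ratios are therefore at most $\big(\frac{1+\theta}{1-\theta}\big)^{2^{k-1}}\le3$.

Lemma 9 now applies with $U=\{u\}$ and $\epsilon=\Theta_k(1/n)$. A $\mathrm{poly}(n,1/\epsilon)$ learner would solve $k$-sparse noisy parity in polynomial time with an exponent independent of $k$, contradicting Assumption 1. ∎
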